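# Multi-stage Sampling and Prediction via Extreme-Residual Adaptive Screening (ERAS): The Exact Cost of Learning a Sparse Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best prediction error that a given sampling budget can buy in sparse Gaussian regression. A cohort of $t$ samples with known responses is available, and $k$ of the $p$ predictor variables are active. Assaying one variable on one sample costs one unit, and assays may be chosen in any adaptive manner. For independent predictors, with $k$ and $t$ growing as powers of $p$, we find the optimal budget, including its leading constant, for every target error and every limiting distribution of the coefficients. This budget is of order $pk/\log p$, whereas two-stage correlation screening needs order $pk\log p$. The constant is given by a scalar optimal stopping problem. It is attained by a polynomial-time procedure, called Extreme-Residual Adaptive Screening (ERAS), that does not know the coefficient distribution. No design does better, even with unlimited computation and knowledge of the coefficients up to permutation. We also find the exact budget for support recovery with coefficients of equal magnitude, and the optimal order of the budget for correlated predictors.

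**Index Terms:** high dimensional regression, adaptive sampling, correlation screening, multi-stage prediction, optimal stopping, selective genotyping.

## I. Introduction

In many regression studies the response is cheap and the predictors are expensive. A biobank may hold many specimens with recorded outcomes, while each gene measured on each specimen has a price. The experimenter must then decide which entries of the data matrix to buy.

Firouzi, Hero and Rajaratnam [1] studied this problem with a unit cost per entry. Their method, SPARCS, assays all $p$ variables on a few samples, screens them, and assays the survivors on the remaining samples. They optimized the allocation within this two-stage family and proposed a multi-stage version as future work. The underlying question is what the best design achieves, among all designs.

We answer this question for Gaussian regression. First, we find the exact tradeoff between budget and mean squared error (MSE) for independent predictors (Theorem 1). When $k\ll t\le p$, the budget needed to reach MSE $\sigma^2+m(T)$ is

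$$
\mu\sim\frac{pk}{2\log(t/k)}\int_0^T\big(\sigma^2+m(\tau)\big)\,d\tau . \tag{1}
$$

Here $\sigma^2$ is the noise variance and $m$ is the error curve of a sequential test on one Brownian motion. Second, we show that SPARCS costs at least a factor of order $\log^2p$ more than this optimum (Proposition 1). Third, we find the exact budget for support recovery (Proposition 2). Fourth, we show that the order $pk/\log p$ persists under an unknown, well-conditioned covariance (Proposition 3).

These results can be compared with the theory for fully observed samples. There, for equal coefficients, $k\le p^{1/2-\delta}$ and a large signal-to-noise ratio (SNR), Reeves, Xu and Zadik [2] showed that the optimal error jumps from trivial to negligible at $2k\log(p/k)/\log(1+\mathrm{SNR})$ samples. Known efficient algorithms need more samples [3]. In our model the optimal error decreases continuously with the budget, and an efficient algorithm attains the whole curve.

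The results can also be compared with distilled sensing [4] and sequential sparse recovery [5], [6], where adaptivity replaces $\log p$ by $\log k$. Each coordinate in those models has its own independent data stream. In regression all coordinates share one response, so every discovery changes the value of later assays. Learning with limited attribute observation [7], [8] restricts the number of entries per sample, and its guarantees concern rates rather than exact total cost.

The ingredients of ERAS have precedents. Assaying samples with extreme responses is selective genotyping [9], and selection by residuals appears in optimal two-phase designs [10]. Subtracting detected signals is successive decoding [11]. Advancing many stopping problems under a decreasing common price is the idea behind the Gittins index [12]. Our contribution is the exact limit, together with the proof that no design improves on this combination.

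Section II defines the sampling model and ERAS. Section III states the results, and Section IV evaluates them in an example. All proofs are in the Appendix.

## II. Multi-stage ERAS method for sparse regression

### A. Motivation and definition of the sampling model

The cohort consists of $t$ independent samples $(\mathbf x_i,Y_i)$ from

$$
Y=\mathbf a^T\mathbf X+Z,\qquad \mathbf X\sim\mathcal N(0,\mathbf I_p),\qquad Z\sim\mathcal N(0,1-\|\mathbf a\|^2), \tag{2}
$$

with $Z$ independent of $\mathbf X$. Thus $Y$ is standardized, and $a_j$ is its correlation with $X_j$. The support $\pi_0$ of $\mathbf a$ has size $k$. The *mass* of a set of variables is the sum of their $a_j^2$. We write $L=\log p$.

A *design with budget $\mu$* sees all responses and then assays at most $\mu$ entries $X_{ij}$. Each choice may depend on everything seen so far and on independent randomness. The design outputs $\hat{\mathbf a}$, whose prediction error on a new sample is

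$$
\mathrm{MSE}=1-\|\mathbf a\|^2+\|\hat{\mathbf a}-\mathbf a\|^2 .
$$

Nonlinear predictors give no advantage, because projecting them onto linear functions lowers their MSE.

An assay is most informative when the sample has a large residual relative to the variance still unexplained. ERAS therefore keeps a set $F$ of found variables, initially empty, and screens the others on samples that $F$ predicts badly. It splits the cohort into $\lceil L\rceil$ blocks of equal size $t'$ and uses a new block for each operation. Put $n_0=\min(t',\lfloor p/L^3\rfloor)$.

### B. ERAS screening stage

Let $\hat{\mathbf a}$ and $\hat v$ be the current coefficient and residual variance estimates, initially $0$ and $1$. A *probe of duration $d$* on a set $U$ disjoint from $F$ has three steps.

1. Take the $n_0$ samples of a new block with the largest responses. Assay $F$ on them and compute $\hat h_i=(Y_i-\hat{\mathbf a}^T\mathbf x_i)/\hat v$.
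2. Select these samples in decreasing order of $|\hat h_i|$ until $\sum\hat h_i^2\ge kd$, or until none remain.
3. Assay $U$ on the selected samples. For $j\in U$ return the increment $\Delta_j=\sqrt d\,\sum\hat h_iX_{ij}\big/(\sum\hat h_i^2)^{1/2}$.

The *sieve* with parameters $\delta>0$ and $\epsilon\le1/2$ is a form of sequential thresholding [5]. In rounds $r=1,\dots,\lceil\log_2(2L)\rceil$ it probes the surviving variables with duration $d_r=2^{r+5}\delta^{-2}\log(2/\epsilon)$. It discards those with $|\Delta_j|<\delta d_r/2$. Put $D(\delta,\epsilon)=2d_1$.

### C. ERAS regression stage and schedule

A *fit* assays $F$ on $n_0$ samples of a new block and computes $\hat{\mathbf a}$ and $\hat v$ by ordinary least squares (OLS).

Let $Q_b$ be the law of a Brownian motion $W$ with drift $b$, and let $E_0$ denote expectation under $Q_0$. The likelihood ratio of $Q_b$ to $Q_0$ at time $\tau$ is

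$$
\ell_b(W_\tau,\tau)=\exp(bW_\tau-b^2\tau/2).
$$

ERAS takes as inputs $k$, $\mu$ and an accuracy $\epsilon\in(0,1/4)$. Set $D=D(\epsilon,\epsilon)$, $d=\epsilon^2$ and $\lambda_r=\epsilon^{-1}(1+\epsilon)^{1-r}$. Let $R$ be the first index with $\lambda_R\le\epsilon/D$. Let $M$ be the first multiple of $d$ above $D/(\epsilon\lambda_R)$, and let $G=\lceil1/(\epsilon\lambda_R)\rceil$.

1. *Pilot.* Choose each variable with probability $L^{-4}$, and assay the chosen ones on $\lceil kL^2\rceil$ samples. Compute $\hat b_j=\sqrt k\sum Y_iX_{ij}/\sum Y_i^2$. Let $\hat\nu$ put weight $L^4/k$ on each $\hat b_j$ with $|\hat b_j|>L^{-1/4}$.
2. *Stopping rules.* For $W$ observed at times $0,d,\dots,M$, let $\theta_r\le M$ be the earliest stopping time minimizing $\int b^2Q_b(\theta<M)\,d\hat\nu+\lambda_rE_0\theta$. It is found by backward induction. Continuation costs increase with $\lambda$, so $\theta_1\le\dots\le\theta_R$.
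3. *Stages.* Assign each variable independently and uniformly to one of $G$ groups. Treat its successive increments as a path of $W$. For $r=1,\dots,R$, and for each group in turn, run one stage:
   - Probe the group repeatedly with duration $d$, omitting each variable once its path has reached time $\theta_r$.
   - Send the variables that newly reached time $M$ through the $(\epsilon,\epsilon)$ sieve.
   - Add the survivors to $F$ and refit.
4. *Output.* Stop when the stages or the budget run out. Return the last fit, projected onto the unit ball.

The backward induction has a number of steps independent of $p$. Rounding increments to a grid of mesh $1/L$ in $[-L,L]$ makes it finite, and ERAS then runs in polynomial time.

## III. Asymptotic analysis

### A. Notations and assumptions

All limits are taken as $p\to\infty$.

**Assumption 1.** $k=p^{\alpha+o(1)}$ and $t=p^{\gamma+o(1)}$, where $0<\alpha<\min(1,\gamma)$.

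**Assumption 2.** The nonzero coefficients are $b_1/\sqrt k,\dots,b_k/\sqrt k$. The empirical distribution of the $b_l$ converges weakly, together with its second moment, to a law $\nu$. Moreover $\sigma^2:=1-\int b^2d\nu\in(0,1)$.

We say that $\mathbf a$ is *randomly placed* if these coefficients are put in uniformly random distinct positions.

Think of a randomized stopping time $\theta$ of $W$ as the time at which a variable is discarded. Define

$$
m(T)=\inf\Big\{\int b^2\,Q_b(\theta<\infty)\,d\nu(b):\ E_0\theta\le T\Big\},\qquad v(T)=\sigma^2+m(T). \tag{3}
$$

Thus $m(T)$ is the least mass lost when inactive variables are observed for mean time $T$. Put $m^*(\lambda)=\inf_{T\ge0}\{m(T)+\lambda T\}$.

For $0<v\le1$ define the *gain*

$$
g(v)=2\max\Big\{\big(\sqrt x+\sqrt{y(1/v-1)}\big)^2:\ x,y\ge0,\ x+y\le\gamma-\alpha,\ y\le1-\alpha\Big\}, \tag{4}
$$

and let $g(v)=g(1)$ for $v>1$. The exponent $x$ describes selection by response, and $y$ describes further selection by residual. The constraint on $y$ reflects the cost of computing residuals. The function $g$ is positive, continuous and nonincreasing. If $\gamma\le1$, Cauchy–Schwarz gives $g(v)=2(\gamma-\alpha)/v$ for $v\le 1$. Finally, put

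$$
c(T)=\int_0^T\frac{d\tau}{g(v(\tau))}. \tag{5}
$$

**Lemma 1.** The function $m$ is convex, continuous and nonincreasing, with $m(0)=1-\sigma^2$ and $m(D(\epsilon,\epsilon))\le2\epsilon$. If $\nu$ is a point mass at $b$, then $m(T)=b^2e^{-b^2T/2}$.

*Proof:* See Appendix. ∎

### B. High dimensional asymptotic analysis for screening

A probe behaves like an observation of independent Brownian motions with drifts $\sqrt k\,a_j$. Write $v_F=1-\sum_{j\in F}a_j^2$.

**Lemma 2.** Let Assumptions 1 and 2 hold, let $|F|=O(k)$, and let $d=O(L)$ be bounded away from zero. Consider a fit followed by a probe. Condition on the past and on the responses and $F$-entries of the probe's block. Outside an event of probability $o(1/L)$ determined by these data, the following hold.

- The fit has MSE $v_F+o(1)$.
- The probe selects at most $(1+o(1))\,kd/(g(v_F)L)$ samples.
- The $\Delta_j$ are jointly Gaussian, with means $(1+o(1))\sqrt k\,a_jd$ and covariances $d(1_{j=j'}-a_ja_{j'}/v_F)$.

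*Proof:* See Appendix. ∎

Screening in a single stage is much more expensive.

**Proposition 1.** Let Assumptions 1 and 2 hold, with $\mathbf a$ randomly placed. Consider a design that fully assays $n$ samples fixed in advance, selects $l$ variables from those data by any rule, and fits OLS to these variables on at least $l$ samples. If $\mathbb P(\mathrm{MSE}\le1-\eta)\ge\eta$ for a fixed $\eta>0$, then its cost is $\Omega(pk\log p)$.

*Proof:* See Appendix. ∎

### C. High dimensional asymptotic analysis for support recovery

**Proposition 2.** Let Assumptions 1 and 2 hold, with $|b_l|=b$ for all $l$. Put

$$
\mu_S=\frac{2\alpha}{b^2g(\sigma^2)}\,pk .
$$

For every $\eta>0$ and all large $p$, a polynomial-time design with budget $(1+\eta)\mu_S$ recovers $\pi_0$ exactly with probability at least $1-\eta$. Conversely, if $\mathbf a$ is randomly placed, any design with budget $\mu\le\mu_S$ recovers $\pi_0$ with probability at most $\mu/\mu_S+o(1)$.

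*Proof:* See Appendix. ∎

### D. High dimensional asymptotic analysis for prediction

Our main result is the following.

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $T>0$ and let $\mu=(c(T)+o(1))\,pk/\log p$.

(a) If $\mathbf a$ is randomly placed, then every design with budget $\mu$, even one that knows $b_1,\dots,b_k$, satisfies
$$\mathrm{MSE}\ge v(T)-o_P(1).$$

(b) For every placement of the coefficients, ERAS with budget $\mu$ satisfies
$$\limsup_{\epsilon\to0}\ \limsup_{p\to\infty}\ \mathbb E[\mathrm{MSE}]\le v(T).$$

*Proof:* See Appendix. ∎

The function $c$ increases continuously from $0$ to $\infty$, so the theorem covers every budget of order $pk/\log p$. For $\gamma\le1$ it reduces to (1). If $\gamma<1+\alpha$, charging one unit for each response changes nothing. Positive noise is needed in (a), since without noise one full sample almost surely identifies the placement of known coefficients.

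**Proposition 3.** Let Assumption 1 hold. Let $\mathbf X\sim\mathcal N(0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is unknown, with unit diagonal and eigenvalues in a fixed interval $[1/\kappa,\kappa]$. Let $\mathbf a$ be any $k$-sparse vector, with $\mathrm{Var}(Y)=1$ and noise variance bounded away from zero. Fix $\eta\in(0,1/4)$.

For large $p$, a polynomial-time design achieves the following with probability at least $0.9$. It uses at most $C_{\alpha,\gamma}\kappa^3pk/(\eta\log p)$ assays, and its MSE exceeds the noise variance by at most $\eta$. The order $pk/(\eta\log p)$ cannot be improved, even for $\boldsymbol\Sigma=\mathbf I_p$.

*Proof:* See Appendix. ∎

Unlike the support recovery guarantees in [1], Proposition 3 requires no gap between the marginal correlations of active and inactive variables.

## IV. Numerical comparisons

Let all nonzero coefficients be equal, and let $\gamma\le1$. By Lemma 1 and (1), reducing the excess MSE to a fraction $\delta$ of its initial value costs

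$$
\mu\sim\frac{pk}{\log(t/k)}\Big(1-\delta+\frac{\sigma^2}{1-\sigma^2}\log\frac1\delta\Big).
$$

The table evaluates the limiting formulas at $\sigma^2=1/2$. Its entries are not simulations.

| Design and goal | Assays per variable |
|---|---|
| Optimal, $\delta=0.5$ | $1.19\,k/\log(t/k)$ |
| Optimal, $\delta=0.1$ | $3.20\,k/\log(t/k)$ |
| Optimal, $\delta=0.01$ | $5.60\,k/\log(t/k)$ |
| Optimal, exact support | $k\log k/\log(t/k)$ |
| Two-stage screening, any fixed $\delta<1$ | $\Omega(k\log p)$ |

## V. Conclusion

We determined the exact cost of learning a sparse Gaussian predictor when each entry of the data matrix must be paid for. An optimal design alternates regression with correlation screening on extreme residuals, and stops examining each variable according to a scalar rule. The results are first-order asymptotics. They rely on Gaussian tails and on seeing the responses before assaying. The exact constant for correlated predictors remains open.

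## VI. Appendix

Section VI-A proves Lemmas 1 and 2. Section VI-B develops the tools for the lower bounds. Section VI-C proves the theorem and the propositions.

### A. The sieve and Lemmas 1 and 2

Suppose that, given the past, the increment in round $r$ of the sieve is Gaussian with mean $\beta_rd_r$ and variance at most $d_r$. It deviates from its mean by $\delta d_r/4$ or more with probability at most $e^{-\delta^2d_r/32}=(\epsilon/2)^{2^r}$. This gives two facts.

- **(S1)** If always $|\beta_r|\ge3\delta/4$, the variable is discarded with probability at most $\epsilon$.
- **(S2)** If always $|\beta_r|\le\delta/4$, its expected total duration is at most $d_1(1+\sum_r2^r4^{-2^r})\le D(\delta,\epsilon)$. It survives with probability at most $p^{-2}$.

Both facts also hold with infinitely many rounds, in which case the sieve defines a stopping time of $W$.

*Proof of Lemma 1:* Monotonicity is clear, and mixing stopping times gives convexity. If $E_0\theta\le T$, then Wald's identities and Jensen's inequality give

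$$
Q_b(\theta<\infty)=E_0\ell_b(W_\theta,\theta)\ge e^{-b^2T/2}.
$$

This proves continuity at $0$, and convexity gives it elsewhere. For a single $b$, equality holds for the first time at which $\log\ell_b$ reaches $-b^2T/2$. That time has mean $T$. Finally, the infinite $(\epsilon,\epsilon)$ sieve loses mass at most $\epsilon^2+\epsilon$. ∎

*Proof of Lemma 2:* The ratio $n_0/k$ grows like a power of $p$. By the moment formulas for Gaussian OLS and Markov's inequality, $\|\hat{\mathbf a}-\mathbf a_F\|$ and $|\hat v-v_F|$ are polynomially small, except with polynomially small probability. Put $H_i=(Y_i-\mathbf a_F^T\mathbf x_i)/v_F$. On the new block, Gaussian tail bounds give $\max|\hat h_i-H_i|=o(1)$ and $\max|H_i|=O(\sqrt L)$.

We have $H_i=Y_i+\Xi_i$, where $\Xi_i\sim\mathcal N(0,1/v_F-1)$ is independent of $Y_i$. Let $(x,y)$ attain the maximum in (4) at $v_F$. Fix a small $\eta>0$ and put $y'=\max(y,\eta)$. The largest $\min(n_0,p^{\alpha+y'})/4=p^{\alpha+y'+o(1)}$ responses all exceed $\sqrt{2(x-\eta)_+L}-o(\sqrt L)$. Each of these samples independently satisfies

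$$
\Xi_i\ge\sqrt{2(y'-\eta)(1/v_F-1)L}
$$

with probability at least $p^{-y'+\eta-o(1)}$. So at least $kp^{\eta/2}$ of them do. Both counts are binomial, and the failure probabilities are polynomially small.

Let $\eta\to0$ slowly. Since $d=O(L)$, the probe needs only $O(k)$ such samples. Hence every selected sample has $\hat h_i^2\ge(g(v_F)-o(1))L$, and $\sum\hat h_i^2=(1+o(1))kd$. This bounds the number selected.

Given the conditioning, the entries of sample $i$ outside $F$ are Gaussian, with means $a_jH_i$ and covariances $1_{j=j'}-a_ja_{j'}/v_F$. They are independent across samples. On the selected samples $H_i=(1+o(1))\hat h_i$, which gives the law of $\Delta$. ∎

### B. Notations and preliminaries for the lower bounds

We call samples *rows* and variables *columns*. Fix a design. We may assume that it assays exactly $\mu$ distinct entries, at steps $s=1,\dots,\mu$.

Let $\mathcal A$ be the set of vectors obtained by placing the $b_l/\sqrt k$ in distinct columns, with at most two of them omitted. Let $P_{\mathbf a}$ denote model (2), so that omitted coefficients are absorbed into the noise. For large $p$ the noise variance is at least $\sigma_0^2=\sigma^2/2$. All estimates below are uniform over $\mathcal A$ and over designs.

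Assumption 2 makes the $b_l^2$ uniformly integrable, which gives:

- **(U)** We have $\max a_j^2\to0$. For each $\eta>0$, any set of mass at least $\eta$ has at least $c_\eta k$ columns, where $c_\eta>0$.

With sums over the entries of row $i$ assayed by step $s$, define

$$
V_i(s)=1-\sum a_j^2,\qquad H_i(s)=\frac{Y_i-\sum a_jX_{ij}}{V_i(s)}.
$$

These depend on $\mathbf a$ and are used only in the analysis. Up to a factor free of $\mathbf a$, the likelihood of the observations is

$$
\prod_iV_i^{-1/2}\exp(-V_iH_i^2/2). \tag{6}
$$

Given the past, an unassayed entry $X_{ij}$ has law $\mathcal N(a_jH_i,\,1-a_j^2/V_i)$. Assaying it changes $H_i$ by $-a_j(X_{ij}-a_jH_i)/(V_i-a_j^2)$. This is a centered Gaussian variable whose variance equals the increase in $1/V_i$.

Thus $H_i$ is a martingale with accumulated conditional variance $1/V_i\le\sigma_0^{-2}$, counting $Y_i$ as its first increment. By the exponential martingale inequality, such a martingale reaches absolute value $z$ with accumulated variance at most $q$ with probability at most

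$$
2e^{-z^2/(2q)}. \tag{7}
$$

Let $h_s$ be the value of $H_i$ just before step $s$, in the row assayed at that step. Let $I_j(s)$ be the set of rows assayed in column $j$ by step $s$. Put

$$
\bar\tau(s)=\frac1{pk}\sum_{r\le s}h_r^2,\qquad N=\lceil k/\sqrt L\rceil,\qquad w(s)=1-\sum_{j:\,|I_j(s)|>N}a_j^2 .
$$

Here $\bar\tau$ measures the information gathered per column, and $w$ is the variance not explained by heavily assayed columns. Lemma 3 bounds the growth of $\bar\tau$ in terms of $w$. Lemma 6 bounds $w$ in terms of $\bar\tau$.

**Lemma 3.** (a) Let $\mu=O(pk)$ and $\epsilon>0$. Put $e_i=\max_s\big(H_i(s)^2-(g(V_i(s))+\epsilon)L\big)_+$. Then $\mathbb E\sum_ie_i=o(k)$.

(b) If $\mu=O(pk/L)$, then for deterministic $s\le s'\le\mu$,
$$
\bar\tau(s')-\bar\tau(s)\le\frac{(s'-s)L}{pk}\,g(w(s'))+o_P(1).
$$

*Proof:* (a) Fix a small $\eta>0$. Let $\zeta_i$ be the first step at which $1/V_i>1+\eta$. By (U), $1/V_i(\zeta_i)\le1+2\eta$, and only $O(\mu/k)=O(p)$ rows have $\zeta_i<\infty$. Define

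$$
x_i=\max_{s\le\zeta_i}\frac{H_i(s)^2}{2(1+2\eta)L},\qquad y_i=\max_{s\ge\zeta_i}\frac{(H_i(s)-H_i(\zeta_i))^2}{2(1/V_i(s)-1)L},
$$

with $y_i=0$ if $\zeta_i=\infty$. By (7), $\mathbb P(x_i\ge x)\le2p^{-x}$.

The variance accumulated after $\zeta_i$ is at most $1/V_i(s)-1-\eta$. Split its range into intervals of length $\eta$ and apply (7) to each. Given the past at $\zeta_i$, this bounds the probability that $y_i\ge y$ by $C_\eta p^{-y}$.

So the expected number of rows with $x_i\ge x$ and $y_i\ge y$ is $O(tp^{-x-y})$. For $y>0$, the expected number with $y_i\ge y$ is $O(p^{1-y})$. Taking a grid of mesh $\eta$ in $x$, we see that all but an expected $kp^{-\eta+o(1)}$ rows satisfy

$$
x_i+y_i\le\gamma-\alpha+2\eta,\qquad y_i\le1-\alpha+\eta .
$$

We always have $|H_i(s)|\le\sqrt{2L}\big(\sqrt{(1+2\eta)x_i}+\sqrt{y_i(1/V_i(s)-1)}\big)$. Hence these rows have $e_i=0$ when $\eta$ is small. By (7), $\sum_i\mathbb E(\max_sH_i^2-CL)_+=o(1)$ for a large constant $C$. Therefore $\mathbb E\sum e_i\le CLkp^{-\eta+o(1)}+o(1)=o(k)$.

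(b) Let $\zeta_i'$ be the first step at which $V_i<w-\eta$. At that step, row $i$ contains assayed entries of total mass more than $\eta$ that are among the first $N$ assays of their columns. Summed over all rows, such entries have mass at most $N$. So at most $N/\eta$ rows have $\zeta_i'<\infty$.

Let $D_i=\max_{r\ge\zeta_i'}|H_i(r)-H_i(\zeta_i')|$, with $D_i=0$ if $\zeta_i'=\infty$. Doob's inequality gives $\mathbb E\sum D_i^2\le4N/(\eta\sigma_0^2)=o(k)$.

For $r\le\min(s',\zeta_i')$ we have $V_i(r)\ge w(s')-2\eta$, by (U) and because $w$ is nonincreasing. Thus for all $r\le s'$,

$$
|H_i(r)|\le\sqrt{(g(w(s')-2\eta)+\epsilon)L}+\sqrt{e_i}+D_i .
$$

Each row is assayed at most $p$ times. By Minkowski's inequality, the last two terms contribute $o_P(1)$ to $(\bar\tau(s')-\bar\tau(s))^{1/2}$. Now let $\eta,\epsilon\to0$. ∎

Since $V_i\ge\sigma^2-o(1)$, part (a) also gives

$$
\mathbb E\,\bar\tau(\mu)\le\frac{\mu L}{pk}\big(g(\sigma^2)+o(1)\big)+o(1). \tag{8}
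$$

For the next three lemmas, let $\mu=O(pk/L)$ and fix a deterministic step $s\le\mu$. By Lemma 3(b), there is a constant $T_0$ such that $\bar\tau=\bar\tau(s)\le T_0$ with probability tending to one.

Call column $j$ *light* if $|I_j|\le N$ and $\sum_{i\in I_j}X_{ij}^2\le2N$. This property depends only on the observations. Using the values of $H_i$ at step $s$, define

$$
z_j(\mathbf a)=(W_j,\tau_j)=\Big(k^{-1/2}\sum_{i\in I_j}H_iX_{ij},\ \ k^{-1}\sum_{i\in I_j}H_i^2\Big).
$$

**Lemma 4.** Let $f\ge0$ be continuous with compact support in $\mathbb R\times[0,\infty)$, and let $\lambda>0$. Under $P_{\mathbf a}$,

$$
\frac1p\sum_{j\text{ light}}f(z_j(\mathbf a))+\lambda\bar\tau\ \ge\ \inf_\theta E_0[f(W_\theta,\theta)+\lambda\theta]-o_P(1).
$$

*Proof:* For inactive $j$, define $\tilde z_j=(\tilde W_j,\tilde\tau_j)$ like $z_j$, but with each $H_i$ frozen at the value $h_{ij}$ that it had when $X_{ij}$ was assayed.

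Consider sums over the first $N$ assays of column $j$. The sum $\sum(H_i-h_{ij})X_{ij}$ is a martingale with second moment at most $N/\sigma_0^2$. Also $\mathbb E\sum(H_i-h_{ij})^2\le N/\sigma_0^2$. Since $N=o(k)$, and $f$ is uniformly continuous in $(W,\sqrt\tau)$, we get

$$
\mathbb E\big[|f(z_j)-f(\tilde z_j)|;\ j\text{ light}\big]=o(1).
$$

At most $\mu/N=o(p)$ columns have more than $N$ assays. The successive entries of an inactive column are independent standard normals. So all but $o_P(p)$ columns are inactive and light. It therefore suffices to prove the inequality for the sum of $f(\tilde z_j)$ over inactive $j$.

Let $\Psi(z)=\inf_\theta E_0[f(z+(W_\theta,\theta))+\lambda\theta]$. This function is uniformly continuous, and $0\le\Psi\le f$. Waiting for a time $q$ and then stopping nearly optimally shows that

$$
\Psi(z)\le\lambda q+E_0\Psi(z+(W_q,q)).
$$

An assay of an inactive column moves $\tilde z_j$ by an increment with conditional law $(W_q,q)$, where $q=h_{ij}^2/k$. It leaves the other $\tilde z$'s unchanged. Hence $\sum_{j\text{ inactive}}(\Psi(\tilde z_j)+\lambda\tilde\tau_j)$ is a submartingale.

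If a step changes $\Psi$ to $\Psi'$, its conditional variance is at most $\mathbb E[\Psi'^2\mid\text{past}]-\Psi^2+2\lambda q\|f\|_\infty$. Summing, the martingale part has variance at most $p\|f\|_\infty^2+2\lambda\|f\|_\infty\,p\,\mathbb E\bar\tau$. This is $O(p)$ by (8). So the submartingale is at least $(p-k)\Psi(0)-O_P(\sqrt p)$ at step $s$. Finally, $\Psi\le f$ and $\sum\tilde\tau_j\le p\bar\tau$. ∎

**Lemma 5.** Let $\mathbf a,\mathbf a'\in\mathcal A$ differ only in a light column $j'$, where $a_{j'}=0$ and $a'_{j'}=b/\sqrt k$ with $b$ bounded. Let $j$ be light, with $z_j(\mathbf a)$ or $z_j(\mathbf a')$ in a fixed compact set. Then $z_j(\mathbf a')-z_j(\mathbf a)=o(1)$. If $j=j'$, then also $dP_{\mathbf a'}/dP_{\mathbf a}=\ell_b(z_j(\mathbf a))+o(1)$. The error bounds are deterministic.

*Proof:* Put $u=b/\sqrt k$, and mark quantities computed from $\mathbf a'$ by primes. Only the rows $i\in I_{j'}$ change. For them $V_i'=V_i-u^2$ and

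$$
H_i'-H_i=-\frac{u(X_{ij'}-uH_i)}{V_i'}=-\frac{u(X_{ij'}-uH_i')}{V_i}.
$$

So the Euclidean norm of $H'-H$ over $I_j$ is $O(\sqrt{N/k}+k^{-1/2})=o(1)$. The first claim follows from the Cauchy–Schwarz and triangle inequalities.

For $j=j'$, expanding (6) gives the exact identity

$$
\log\frac{dP_{\mathbf a'}}{dP_{\mathbf a}}=bW_j-\frac{b^2\tau_j}2+\sum_{i\in I_j}\Big(\frac12\log\frac{V_i}{V_i'}-\frac{u^2(X_{ij}-uH_i)^2}{2V_i'}\Big). \tag{9}
$$

Whether or not $j$ is light, the last sum is $O\big((|I_j|+\sum_{I_j}X_{ij}^2+\tau_j)/k\big)$. Under the hypotheses it is $o(1)$. ∎

**Lemma 6.** Let $\mathbf a$ be randomly placed, and let $\hat{\mathbf a}$ be any estimate based on the first $s$ assays. Then

$$
\min\{w(s),\mathrm{MSE}\}\ge v(\bar\tau(s))-o_P(1).
$$

*Proof:* Fix a small $\epsilon>0$. Choose $\mathcal B=\{1/B\le|b|\le B\}$ with $\nu(\partial\mathcal B)=0$ and $\int_{\mathcal B^c}b^2d\nu\le\epsilon$. Let $\chi$ be continuous and compactly supported, with values in $[0,1]$, and equal to $1$ on the box $[-K,K]\times[0,K]$. The constant $K\ge1$ is chosen below. Put

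$$
\Phi_{\mathbf a}(b)=\frac1p\sum_{j\text{ light}}(\chi\ell_b)(z_j(\mathbf a)).
$$

A primed sum will run over the labels $l$ with $b_l\in\mathcal B$.

*Step 1: lower bounds on $\Phi$.* Since $E_0W_\theta^2=E_0\theta$, the point $(W_\theta,\theta)$ lies outside the box with probability at most $2E_0\theta/K$. Lemma 4 with $f=\chi$ and $\lambda=2/K$ therefore gives

$$
\frac1p\sum_{j\text{ light}}\chi(z_j)\ge1-2T_0/K-o_P(1).
$$

Take $K\ge8T_0$. Then there is a constant $\phi>0$ such that, uniformly over $\mathcal A$,

$$
P_{\mathbf a}\big(\Phi_{\mathbf a}(b)\ge\phi\text{ for all }|b|\le B\big)\to1. \tag{10}
$$

Next take $f=\chi\int_{\mathcal B}b^2\ell_b\,d\nu$ and any $\lambda>0$. Stopping at once costs less than $1$, so the infimum in Lemma 4 may be restricted to $\lambda E_0\theta\le1$. Modify such a $\theta$ by appending the infinite $(1/B,\epsilon)$ sieve whenever it stops outside the box. By (S1) and (S2), the modified rule shows that

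$$
m^*(\lambda)\le E_0[f(W_\theta,\theta)+\lambda\theta]+2\epsilon+2D(1/B,\epsilon)/K .
$$

Take $K$ so large that the last term is at most $\epsilon$.

By Lemma 1, $m(T)=\sup_{\lambda>0}(m^*(\lambda)-\lambda T)$. Finitely many $\lambda$ achieve this supremum to within $\epsilon$ on $[0,T_0]$. Also $k^{-1}\sum'b_l^2\chi\ell_{b_l}\to f$ uniformly. So Lemma 4 gives, with probability tending to one,

$$
\frac1k{\sum}'\,b_l^2\,\Phi_{\mathbf a}(b_l)\ge m(\bar\tau)-5\epsilon. \tag{11}
$$

*Step 2: transfer to the active columns.* Let $J_l$ be the column that carries $b_l$. For $b_l\in\mathcal B$ put

$$
\omega_l=1\{J_l\text{ light}\}\,\chi(z_{J_l}(\mathbf a)),\qquad \xi_l=\frac{\omega_l}{\Phi_{\mathbf a}(b_l)\vee\phi}.
$$

We claim that $\mathbb E\xi_l\to1$ and $\mathbb E\xi_l\xi_{l'}\to1$, uniformly over $l\ne l'$.

For the second claim, let $\mathbf a^0$ be $\mathbf a$ with the labels $l$ and $l'$ removed. The product $\xi_l\xi_{l'}$ vanishes unless both columns are light. When they are, two applications of Lemma 5 let us replace $\mathbf a$ by $\mathbf a^0$ throughout the product, with error $o(1)$.

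Given $\mathbf a^0$, the pair $(J_l,J_{l'})$ is uniform over distinct columns outside the support of $\mathbf a^0$. For each such pair $(j,j')$, change measure to $P_{\mathbf a^0}$. Where the product is nonzero, Lemma 5 shows that the likelihood ratio is $\ell_{b_l}(z_j(\mathbf a^0))\,\ell_{b_{l'}}(z_{j'}(\mathbf a^0))+o(1)$. Now average over the pairs. All terms are bounded, and only a fraction $O(k/p)$ of pairs is excluded. Hence

$$
\mathbb E[\xi_l\xi_{l'}\mid\mathbf a^0]=\mathbb E_{\mathbf a^0}\left[\frac{\Phi_{\mathbf a^0}(b_l)\,\Phi_{\mathbf a^0}(b_{l'})}{(\Phi_{\mathbf a^0}(b_l)\vee\phi)(\Phi_{\mathbf a^0}(b_{l'})\vee\phi)}\right]+o(1).
$$

This tends to $1$ by (10). Removing one label proves the first claim in the same way.

It follows that $k^{-1}\sum'\psi(b_l)(\xi_l-1)\to0$ in mean square for each fixed bounded $\psi$. The random function $b^2(\Phi_{\mathbf a}(b)\vee\phi)$ has deterministic bounds on its size and Lipschitz constant on $[-B,B]$. Since $\xi_l\le1/\phi$, a finite net extends the convergence, in probability, to this random $\psi$. Together with (11), this gives

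$$
\frac1k{\sum}'\,\omega_lb_l^2\ge m(\bar\tau)-5\epsilon-o_P(1). \tag{12}
$$

Light columns have at most $N$ assays, so (12) proves the bound on $w(s)$.

*Step 3: these coefficients are not estimated.* We may assume $\|\hat{\mathbf a}\|\le1$. Remove label $l$ and change measure as in Step 2. The likelihood ratio is bounded where $\omega_l>0$, so

$$
\mathbb E[\omega_l\hat a_{J_l}^2\mid\mathbf a^0]\le\frac C{p-k}\,\mathbb E_{\mathbf a^0}\sum_j\hat a_j^2=O(1/p).
$$

Thus $\sum'\omega_l\hat a_{J_l}^2=o_P(1)$. By Cauchy–Schwarz,

$$
\|\hat{\mathbf a}-\mathbf a\|^2\ge{\sum}'\omega_l(\hat a_{J_l}-a_{J_l})^2\ge\frac1k{\sum}'\omega_lb_l^2-o_P(1).
$$

Apply (12) and let $\epsilon\to0$. ∎

### C. Proofs of the theorem and propositions

*Proof of Theorem 1(a):* Fix an integer $n$. Put $s_r=\lfloor r\mu/n\rfloor$ and $\bar\tau_r=\bar\tau(s_r)$. Lemmas 3(b) and 6 give, for $1\le r\le n$,

$$
\bar\tau_r-\bar\tau_{r-1}\le\frac{c(T)}n\,g(v(\bar\tau_r))+o_P(1).
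$$

Therefore

$$
\sum_{r=1}^n\frac{\bar\tau_r-\bar\tau_{r-1}}{g(v(\bar\tau_r))}\le c(T)+o_P(1).
$$

The left side is a Riemann sum for $c(\bar\tau(\mu))$. Its mesh is $O(1/n)+o_P(1)$, and the integrand is uniformly continuous. Letting $n\to\infty$ gives $c(\bar\tau(\mu))\le c(T)+o_P(1)$, and so $\bar\tau(\mu)\le T+o_P(1)$. Lemma 6 at $s=\mu$ completes the proof. ∎

*Proof of Theorem 1(b):* Fix $\epsilon$, and first run ERAS without the budget limit. There are $O(\log L)$ fits and probes, so the blocks suffice. By induction, using Lemma 2 and (S2), the conclusions of Lemma 2 hold throughout and $F\subseteq\pi_0$, except with probability $o(1)$. We stop the analysis at the first failure. The pilot, all assays of $F$, and all sieve assays of active variables together cost $o_P(pk/L)$.

*Step 1: the pilot.* Given the responses, $\hat b_j$ is Gaussian with mean $\sqrt k\,a_j$ and variance at most $k/\sum Y_i^2$. So all errors are at most $2/\sqrt L$ with probability tending to one. On that event no inactive variable is retained, retained coefficients have relative error $o(1)$, and discarded ones have $\sqrt k\,a_j=o(1)$.

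The subsample contains about $k/L^4\to\infty$ active variables. Apply Chebyshev's inequality to those with bounded $b_l$, and Markov's inequality with uniform integrability to the rest. This shows that $b^2d\hat\nu\to b^2d\nu$ weakly, in probability.

The functions $b\mapsto Q_b(\theta<M)$ are bounded by $1$ and are $\sqrt M$-Lipschitz, for every $\theta$. Hence replacing $\nu$ by $\hat\nu$ changes

$$
A(\theta):=\int b^2Q_b(\theta<M)\,d\nu
$$

by $o_P(1)$, uniformly in $\theta$. We condition on a pilot for which this error is $o(1)$.

*Step 2: the rules follow the curve $m$.* Take any stopping time of $W$, round it up to a multiple of $d$, and cap it at $M$. The result is a randomized stopping time of the sampled path, because Brownian bridges do not depend on the drift. Its mean under $Q_0$ has grown by at most $d$. Rounding the increments changes the minimum in the definition of $\theta_r$ by $o(1)$: for bounded $b$, resampling each increment uniformly in its cell restores its law up to $o(1)$ in total variation. Since $\lambda_rd\le\epsilon$, we obtain

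$$
A(\theta_r)+\lambda_rE_0\theta_r\le m^*(\lambda_r)+2\epsilon,\qquad \lambda_rE_0\theta_r\le2. \tag{13}
$$

Number the stages $n=1,\dots,RG$. After stage $n$, a variable in a uniformly random group has followed a mixture of $\theta_{r-1}$ and $\theta_r$, where $\theta_0=0$. Let $T_n$ and $A_n$ be the values of $E_0\theta$ and $A(\theta)$ for this mixture, and set $T_0=0$ in this proof.

For $r\ge2$, (13) and $\lambda_{r-1}=(1+\epsilon)\lambda_r$ show that both rules satisfy $A(\theta)+\lambda_{r-1}E_0\theta\le m^*(\lambda_{r-1})+4\epsilon$. So does their mixture. Hence

$$
A_n\le m(T_n)+4\epsilon\quad(n\ge G),\qquad T_G\le2\epsilon,\qquad 0\le T_n-T_{n-1}\le2\epsilon. \tag{14}
$$

Also $A_{RG}\le m(D)+\lambda_RD+2\epsilon\le5\epsilon$.

*Step 3: a law of large numbers.* The number of probes outside the sieves is bounded. Consider two variables with bounded $\sqrt k\,a_j$. By Lemma 2, their increments can be coupled, with failure probability $o(1)$, to those of independent Brownian motions with these drifts.

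Apply Chebyshev's inequality, and use uniform integrability for the large coefficients. After stage $n$, the average path duration per variable is $T_n+o_P(1)$. The mass of the variables that have not reached time $M$ is $A_n+o_P(1)$.

Each variable enters a sieve at most once. By (S1), the expected mass discarded there is at most $2\epsilon$. By (13), an inactive variable enters with probability at most $2\epsilon/D+o(1)$. By (S2), its expected sieve duration is then at most $2\epsilon+o(1)$. So with probability $1-O(\sqrt\epsilon)-o(1)$, the discarded mass and the average sieve duration of inactive variables are both at most $\sqrt\epsilon$. On that event, after stage $n$,

$$
v_F\le\sigma^2+A_n+\sqrt\epsilon+o_P(1). \tag{15}
$$

*Step 4: the cost.* Fix $0<T'<T$, and let $n^*$ be the last stage with $T_{n^*}\le T'$. By Lemma 2, (14) and (15), the cost through this stage, in units of $pk/L$, is at most

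$$
\sum_{G<n\le n^*}\frac{T_n-T_{n-1}}{g(v(T_{n-1})+6\sqrt\epsilon)}+O(\sqrt\epsilon)+o_P(1).
$$

The sum has upper limit at most $c(T')<c(T)$ as $\epsilon\to0$. So for small $\epsilon$ the budget suffices to complete stage $n^*$.

Either $T_{n^*}\ge T'-2\epsilon$ or $n^*=RG$. In both cases $v_F\le v(T'-2\epsilon)+O(\sqrt\epsilon)$. Later stages only enlarge $F$, and each fit has MSE $v_F+o(1)$. On the exceptional events the MSE is at most $5$. Let $\epsilon\to0$ and then $T'\to T$. ∎

*Proof of Proposition 1:* We may assume that the cost is at most $pkL$. It is at least $l^2$, so $\log(p/l)=\Omega(L)$.

By (U), the event $\mathrm{MSE}\le1-\eta$ requires the selected set to contain at least $c_\eta k$ active variables. A set of size $l$ independent of $\mathbf a$ does so with probability at most $2^k(l/p)^{c_\eta k}$. By data processing, the mutual information between $\mathbf a$ and the first-stage data is therefore at least

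$$
\eta\big(c_\eta k\log(p/l)-k\log2\big)-\log2=\Omega(kL).
$$

It is at most $(n/2)\log(1/\sigma_0^2)$ by the Gaussian entropy bound. Thus $np=\Omega(pkL)$. ∎

*Proof of Proposition 2:* For the upper bound, fix a small $\eta'>0$. Run ERAS with a large $T$ and a small $\epsilon$, at cost $o(pk)$. By Theorem 1(b) and its proof, with probability at least $1-\eta'$ this gives $F\subseteq\pi_0$ with $v_F\le\sigma^2+\eta'$.

Probe all other variables with duration $d=2\alpha L/(b^2(1-\eta')^3)$, and keep those with $|\Delta_j|>\eta'bd$. By Lemma 2, an active variable is lost with probability at most $p^{-\alpha/(1-\eta')+o(1)}=o(1/k)$. An inactive variable is kept with polynomially small probability.

Probe the kept variables with duration $d'=32L/b^2$ and threshold $bd'/2$. This classifies all of them correctly with probability $1-o(1)$, at cost $o_P(pk)$. The first probe costs at most $(1+o(1))pkd/(g(\sigma^2+\eta')L)$. For small $\eta'$ the total is below $(1+\eta)\mu_S$.

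For the converse we change one coordinate, as in [6]. Choose $j$ uniformly outside $\pi_0$. Form $\mathbf a'$ by giving column $j$ a coefficient of magnitude $b/\sqrt k$, with the more frequent sign. Let $P$ and $P'$ be the joint laws of $\mathbf a$, $j$ and the observations, when the observations are generated from $\mathbf a$ and from $\mathbf a'$ respectively.

Let $\mathcal E$ be the event that the output equals the support of $\mathbf a$. Under $P'$, given $\mathbf a'$ and the observations, $j$ is uniform over at least $k/2$ columns. So $P'(\mathcal E)\le2/k$, and

$$
\mathrm{KL}(P\|P')\ge P(\mathcal E)\log(k/2)-\log2 .
$$

Now bound the divergence using (9). Under $P$, the process $W_j$ is a martingale, so $\mathbb EW_j=0$. Also $\mathbb E\tau_j\le\mathbb E\tilde\tau_j+\mathbb E|I_j|/(k\sigma_0^2)$. Since $j$ is uniform, $\mathbb E\sum_{I_j}X_{ij}^2=\mathbb E|I_j|\le\mu/(p-k)=O(k)$. By (8),

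$$
\mathrm{KL}(P\|P')\le\tfrac12b^2(1+o(1))\,\mathbb E\bar\tau(\mu)+O(1)\le(\mu/\mu_S+o(1))\,\alpha L .
$$

Comparing the two bounds proves the claim. ∎

*Proof of Proposition 3:* Modify the probe so that its first step takes $n_0$ samples without regard to their responses. Condition on the fit and on the residuals of these samples, which are independent Gaussians. As in Lemma 2, the probe selects $O_{\alpha,\gamma}(kd/L)$ samples. Each $\Delta_j$ is Gaussian, with variance at most $d$ and mean $(1+o(1))\sqrt k\,\hat\rho_jd$, where $\hat{\boldsymbol\rho}=\boldsymbol\Sigma(\mathbf a-\hat{\mathbf a})$.

We use the standard analysis of forward selection [13]. Let $\mathbf a^F$ be the population least squares fit on $F$, and let $e(F)$ be its excess MSE. Put $\boldsymbol\rho=\boldsymbol\Sigma(\mathbf a-\mathbf a^F)$. While $|F|=O(k)$, we have $\|\hat{\boldsymbol\rho}-\boldsymbol\rho\|=o_P(1)$. Since $\boldsymbol\rho$ vanishes on $F$,

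$$
e(F)=(\mathbf a-\mathbf a^F)^T\boldsymbol\rho\le\sqrt{\kappa e(F)}\,\|\boldsymbol\rho_{\pi_0}\|,\qquad\text{so}\qquad\|\boldsymbol\rho_{\pi_0}\|^2\ge e(F)/\kappa .
$$

Adding $\boldsymbol\rho_U/\kappa$ to the coefficients shows that $e(F\cup U)\le e(F)-\|\boldsymbol\rho_U\|^2/\kappa$.

Put $q=1-1/(4\kappa^2)$ and $\delta_n^2=q^n/(2\kappa)$. In stage $n=0,1,\dots$, run the $(\delta_n,1/2)$ sieve on all variables outside $F$, add the survivors to $F$, and refit.

Because $\|\boldsymbol\rho\|^2\le\kappa$, only $O(k)$ variables have $\sqrt k|\hat\rho_j|>\delta_n/8$. By (S2), $|F|$ stays $O(k)$. Apart from failure events of probability $o(1)$, the stage has expected cost $O_{\alpha,\gamma}(pk/(\delta_n^2L))$.

Active variables with $\sqrt k|\hat\rho_j|<\delta_n$ contribute at most $\delta_n^2$ to $\|\hat{\boldsymbol\rho}_{\pi_0}\|^2$. By (S1), each of the others survives with probability at least $1/2$. Writing $e_n$ for $e(F)$ before stage $n$, we get

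$$
\mathbb Ee_{n+1}\le\Big(1-\frac1{2\kappa^2}\Big)\mathbb Ee_n+\frac{\delta_n^2}{2\kappa}+o(1).
$$

By induction, $\mathbb Ee_n\le q^n+o(1)$. Stop once $q^n\le\eta/30$. The expected costs sum to $O_{\alpha,\gamma}(\kappa^3pk/(\eta L))$. Markov's inequality, applied to the error and to the cost, proves the upper bound.

For the lower bound, apply Theorem 1(a) with all $b_l=\sqrt{2\eta}$. By Lemma 1, excess MSE $\eta$ requires $T\ge(\log2)/\eta$. Since $\sigma^2\ge1/2$, we have $c(T)\ge T/g(1/2)$. ∎
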